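# Order-Optimal Source Seeking in Incompressible Airflows with an On-Board Flow Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case time in which a robot that measures the local air velocity can reach the point source of an airflow. The flow is the outflow of the source plus an arbitrary incompressible background with bounded Hölder seminorm of exponent $\alpha\in(0,1]$. No potential or concavity is assumed. The robot has bounded speed, exact readings and odometry, turns instantly, and knows that the source lies within distance $D$. For steady planar flows the optimal time is of order $D$. For steady flows in space it is of order $D^{2+1/(1+\alpha)}$ in expectation with randomization, and $D^3$ without. If the background may vary in time at any fixed positive rate, the orders become $D^2$ in the plane and $D^3$ in space, those of an exhaustive sweep, even with randomization. In steady planar flows one lateral sensor suffices, no Hölder bound is needed, and unknown polygonal obstacles add only a multiple of their perimeter.

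## I. Introduction

Insects and fish find their way by feeling the motion of the surrounding fluid. A robot with this ability could locate a ruptured duct or a pressurized leak where cameras and positioning systems fail. The flow at such a site contains drafts and eddies, however, so the local wind need not point along the line to its source.

Most convergence guarantees exclude this difficulty by assumption. Li *et al.* [1] equipped a unicycle with flexible airflow sensors and proved that a projected gradient-ascent law converges globally. Their analysis takes the wind to be aligned with the gradient of a static, strictly concave function, and the extension to obstacles in [2] retains concavity. Extremum seeking methods such as [3]–[5] likewise optimize a scalar field. Inside a circular eddy, the wind is perpendicular to the gradient of its speed, and that speed can peak far from the source.

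Turbulence is central to the literature on olfactory search [6]–[8]. There the searcher detects a tracer, and policies are designed or optimized for a statistical model of the plume. Closer to our approach, the divergence theorem has been used to recognize emitters with robot swarms [9] and to quantify emissions from aircraft [10]. We know of no matching upper and lower bounds on the travel needed to find a source from velocity measurements.

This paper gives such bounds, with conservation of mass in place of concavity. There are two contributions.

1. We design strategies that locate the source by measuring fluxes. In the plane they adapt the subdivision used to find zeros of analytic functions [11]. In steady planar flows with polygonal obstacles, their travel has the same order as the guarantee of the Bug algorithms [12], which are given the coordinates of the target. In space we estimate fluxes by stratified sampling [13].
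2. We prove that the resulting obstacle-free bounds cannot be improved by any strategy, whatever its memory or use of randomness.

For a source within distance $D$ and a background of Hölder exponent $\alpha$, the optimal orders are as follows.

| Flow | Plane | Space |
|---|---|---|
| Steady, randomized strategy | $D$ | $D^{2+1/(1+\alpha)}$ |
| Steady, deterministic strategy | $D$ | $D^3$ |
| Time-varying, either kind | $D^2$ | $D^3$ |

The fractional exponent equals $5/2$ for Lipschitz flows and $11/4$ for the Kolmogorov exponent $\alpha=1/3$.

The lower bounds follow the tradition of oracle complexity [14], [15] and use Yao's principle [16]. We spread the outflow over many routes, as in the method of random paths for electrical networks [17]. We then hide the routes among random eddies, in the spirit of secret sharing against probing attacks [18].

Section II states the problem and the main theorem. Section III contains the strategies, Section IV the lower bounds, and Section V the conclusions.

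## II. Problem formulation

The robot starts at the origin of $\mathbb R^n$, $n\in\{2,3\}$, and moves according to
$$\dot z=u\,\vec v,\qquad |u|\le1,$$
where $\vec v$ is its unit heading vector. For $n=2$ this is the unicycle of [1]. Turning on the spot takes no time, and the robot knows its displacement by odometry.

Let $K(z)=z/(|S^{n-1}|\,|z|^n)$, so that $\operatorname{div}K=\delta_0$. Fix $0<\alpha\le1$, $0\le B\le1$ and $D\ge1$. An *admissible flow* is a field
$$w(z,t)=K(z-z^*)+W(z,t),\qquad |z^*|\le D, \tag{1}$$
where $\operatorname{div}W=0$ in the sense of distributions and
$$|W(z,t)-W(z',t')|\le|z-z'|^\alpha+B|t-t'|^\alpha. \tag{2}$$
The steady case is $B=0$. A source of strength $Q$ in a background with spatial Hölder constant $A$ is put in this form by taking $(Q/A)^{1/(n-1+\alpha)}$ as the unit of length.

A *deterministic strategy* assigns a 1-Lipschitz path $z(\cdot)$, with $z(0)=0$, to every vector field that is continuous away from at most one spatial point. It must be causal and local: if a second field coincides with the first near $z(t)$ at every time $t\le\tau$, then the two paths coincide on $[0,\tau]$. This allows unlimited memory and the measurement of all derivatives of the flow. A *randomized strategy* is a random choice of a deterministic one, independent of the flow. All dependence on parameters is assumed measurable.

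**Airflow source-seeking problem:** Minimize the supremum, over admissible flows, of the expected first time at which $z(t)=z^*$.

Write $T_{\rm det}$ and $T_{\rm ran}$ for the optimal values over deterministic and randomized strategies, and put
$$\nu=\frac1{1+\alpha}.$$
Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\alpha$.

**Theorem II.1.**

1. *If $n=2$, then $T_{\rm ran}\asymp T_{\rm det}\asymp D+B^{\nu}D^2$.*
2. *If $n=3$ and $B=0$, then $T_{\rm ran}\asymp D^{2+\nu}$ and $T_{\rm det}\asymp D^3$.*
3. *If $n=3$ and $B>0$, then $cB^{2/(2+\alpha)}D^3\le T_{\rm ran}\le T_{\rm det}\le CD^3$.*

The lower bounds also limit strategies that succeed only occasionally. If a strategy reaches the source by time $T$ with probability at least $\eta$ in every admissible flow, then returning and restarting shows that $T_{\rm ran}\le2T/\eta$.

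## III. Control design and analysis

The strategies below follow polygonal paths and use only point values of $w$. A search ends if its path meets $z^*$, so we may assume that this does not happen during a test. If the readings contradict the assumptions, the robot stops.

### A. Flux-based bisection in the plane

Let $S$ be the component of $w$ toward the robot's right, as measured by one lateral sensor. Along a counterclockwise contour in a steady flow, $\int uS\,dt$ is the outward flux. It equals the source strength if the contour encloses $z^*$, and it is zero otherwise.

**Proposition III.1.** *Consider finitely many unknown, disjoint, simple polygonal obstacles of total perimeter $P\ge0$, which the robot detects by contact and can follow. Let $0$ and $z^*$ lie in the free space. Let $w$ be a steady planar flow that is continuous up to the walls except at $z^*$, is tangent to the walls, and satisfies $\operatorname{div}w=Q\delta_{z^*}$ with $Q>0$.*

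*For each $s_0>0$ there is a deterministic strategy, using $S$ as its only flow measurement and independent of $w$, $Q$, $z^*$ and $P$, that reaches $z^*$ within time $C(|z^*|+P+s_0)$. The constant $C$ is absolute.*

*Proof.* A *cell* of an open rectangle $R$ is a connected component $\Omega$ of its free part. The *holes* of $\Omega$ are the adjacent obstacles contained in $R$, and the rest of $\partial\Omega$ is its *rim*. The flux through the rim is nonzero exactly when $z^*\in\Omega$. Let $\ell$ be the length of the part of the rim inside $R$.

Cut $R$ by an axis-parallel line. The rim, the part of the line in $\Omega$, and the boundaries of the holes meeting the line form a connected graph. This graph contains the rims of all the cells into which $\Omega$ is cut. By depth-first traversal, the robot measures their fluxes and moves to the rim of the cell containing the source. The cost is
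$$O(\operatorname{per}R+\ell+P'),$$
where $P'$ is the total perimeter of the holes that were met.

To find a first cell, take the cell of $(-s_j,s_j)^2$ containing the origin. Traverse the graph associated with the horizontal axis and return. If the rim flux is zero, let $s_{j+1}$ be $2s_j$ plus the length of the walls just seen. Such a stage costs $O(s_{j+1})$. The segment from $0$ to $z^*$, with detours around the obstacles, stays within distance $|z^*|+P$ of the origin. This phase therefore ends at the latest when $s_j>|z^*|+P$. Its cost and its final $s_j$ are both $O(|z^*|+P+s_0)$.

Now perform rounds of three cuts. The first is vertical and leaves at most half of the length $\ell$ on each open side. The other two halve the width and the height. Let $P_j$ be the perimeter of the holes met in round $j$. Then
$$\operatorname{per}R_{j+1}\le\tfrac12\operatorname{per}R_j,\qquad \ell_{j+1}\le\tfrac12\ell_j+P_j .$$
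An obstacle met by a cut is not contained in any later rectangle, so $\sum_jP_j\le P$. Since $\ell_0\le P$, we obtain $\sum_j\ell_j\le4P$. The total cost is therefore as claimed. The closed rectangles contain the robot and shrink to $z^*$. ∎

The contour test survives slow time variation if the contours are short. It also tolerates bounded reading errors, such as those caused by a hysteresis loop of bounded width.

**Proposition III.2.** *Let $n=2$, and let $S$ be read with an arbitrary error of size at most $\varepsilon\ge0$. There is a deterministic strategy that reaches the source of every admissible flow within time $C\big(D+(B^\nu+\varepsilon)D^2\big)$.*

*Proof.* Put
$$s=\min\{D,\ \tfrac14(8B)^{-\nu},\ (32\varepsilon)^{-1}\}.$$
Drive around a square of side at most $s$. The measured integral differs from the flux at the starting time by at most
$$B(4s)^{1+\alpha}+4s\varepsilon\le\tfrac14.$$
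Comparison with $1/2$ therefore decides whether the square contains $z^*$.

Testing a tiling that covers $[-D,D]^2$ costs $O(D^2/s)$. Repeatedly quartering the successful square then leads to $z^*$ at a further cost $O(s)$. ∎

### B. Sweeping and randomized flux estimation in space

A path cannot cover a surface, so fluxes in space can only be estimated. We first give a sweep that does not need them.

**Proposition III.3.** *Let $n=3$ and let the flow be admissible. Given a cube of side $s\ge1$ containing the robot, there is a deterministic procedure of duration at most $Cs^3$ that either reaches $z^*$ or correctly reports that $z^*$ is outside the cube.*

*Proof.* Let $r\le1/16$ and $\kappa=1/(4\pi r^2)$. A *probe* at $y$ reads $w$ at $y$ and, a time $3r$ later, at $y+3re_1$. It is *positive* if the two readings differ by at least $\kappa/2$. The background contributes at most $2(3r)^\alpha\le\kappa/4$ to this difference.

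If $|y-z^*|\le r$, the source term has size at least $\kappa$ at the first point and at most $\kappa/4$ at the second, so the probe is positive. Conversely, after a positive probe the source term has size at least $\kappa/8$ at one of the two points. Hence $|y-z^*|\le6r$.

Starting with $r=1/16$, probe the points of $r\mathbb Z^3$ within distance $r$ of the cube. This costs $O(s^3)$, and some probe is positive if the cube contains $z^*$. After a positive probe at $y$, probe the points of $(r/2)\mathbb Z^3$ within $7r$ of $y$, with $r$ replaced by $r/2$. This costs $O(r)$ and produces another positive probe. The iteration reaches $z^*$ after a further time $O(1)$. ∎

**Proposition III.4.** *If $n=3$ and $B=0$, then $T_{\rm ran}\le CD^{2+\nu}$.*

*Proof.* Let $N$ be the least power of two with $N\ge\max\{D,32\}$. Take a cube of side $4N$ whose center is uniform in $[0,32]^3$. It contains $z^*$. Subdivide it dyadically down to side $32$. With probability at least $13/16$, the source is at distance at least $1$ from all planes of this subdivision. Condition on such a choice.

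Let $h$ be the largest power of two not exceeding $c_0N^{-\nu}$, where $c_0\le1$ is a small constant. To test a cube of side $r$, divide its faces into squares of side $h$. Visit one independent uniform point $y_i$ in each square and form
$$\widehat Q=h^2\sum_i\langle w(y_i),\vec n_i\rangle,$$
where $\vec n_i$ is the outward normal. Visiting the points row by row costs $O(r^2/h)$.

The mean of $\widehat Q$ is $1$ if the cube contains $z^*$, and $0$ otherwise. On each small square the oscillation of $w$ is at most $Ch^\alpha$. Therefore
$$\operatorname{Var}\widehat Q\le C(r/h)^2h^{4+2\alpha}\le Cc_0^2(r/N)^2. \tag{3}$$

Starting from the largest cube, test its eight children and continue in one with the largest estimate. By Chebyshev's inequality and the sum of (3) over dyadic $r$, a wrong child is ever selected with probability at most $1/4$ if $c_0$ is small. Apply Proposition III.3 to the final cube.

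An attempt costs $O(N^2/h)=O(D^{2+\nu})$ and succeeds with probability at least $9/16$. Independent repetition proves the claim. ∎

## IV. Limits of flow-based source seeking

Let $\beta$ be a smooth radial probability density supported in the unit ball, and set
$$\beta_h=h^{-n}\beta(\cdot/h),\qquad K_h=K-K*\beta_h .$$
Then $\operatorname{div}K_h=\delta_0-\beta_h$. By radial symmetry, $K_h$ vanishes for $|z|\ge h$.

Throughout this section, $N$ is a large power of two and $\mathcal P$ is the set of centers of the unit cubes of $[0,N)^n$. A dyadic cube $R$ of *level* $k$ has side $2^k$ and center $c_R$. The one containing $p$ is denoted by $R_k(p)$.

An *$A$-flow* is a field $K(\cdot-p)+W$, where $p\in\mathcal P$, $\operatorname{div}W=0$, and the $\alpha$-Hölder seminorms of $W$ in space and in time are at most $A$. We construct hard $A$-flows with $A$ independent of $N$, and rescale at the end.

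### A. Masking a source by bounded random eddies

Let $(\phi_e)_{e\in E}$ be finitely many smooth vector fields. For $x\in\mathbb R^E$ put
$$\Phi_x=\sum_ex_e\phi_e,\qquad \rho(x)=\prod_e(1-x_e^2)_+^2 .$$
Fix a subspace $H\subset\mathbb R^E$ and a point $b\in(-1,1)^E$. Let $\mathbb P_0$ and $\mathbb P_1$ be the probability measures on $H$ and on $b+H$ with densities proportional to $\rho$.

We use Prékopa's theorem [19]: integrating a log-concave function over some of its variables gives a log-concave function of the others. It has two consequences.

First, $Z(s)=\int_H\rho(sb+x)\,dx$ is even and log-concave. Hence
$$Z(\pm1)\le Z(0). \tag{4}$$

Second, under $\mathbb P_0$ each coordinate $x_e$ either vanishes identically or has density proportional to $(1-x_e^2)_+^2g(x_e)$, with $g$ even and log-concave. Since $g$ is nonincreasing in $|x_e|$,
$$\mathbb E_0(1-|x_e|)^{-2}\le\frac{\int_0^1(1+s)^2\,ds}{\int_0^1(1-s^2)^2\,ds}=\frac{35}8<5. \tag{5}$$

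Fix a deterministic strategy and a horizon $T$. Let $\gamma_x$ be its path on $[0,T]$ in the field $\Phi_x$.

**Lemma IV.1.** *Let $F$ be a field that is smooth away from a point $p$, and let $\Gamma$ be a measurable set of paths avoiding $p$. Suppose that a measurable map $a:\Gamma\to b+H$ takes finitely many values, and that $F+\Phi_{a(\gamma)}$ vanishes near $\gamma(t)$ at every time $t\le T$. For $\gamma_x\in\Gamma$ put*
$$\Sigma(x)=\sum_e\frac{a_e(\gamma_x)^2}{(1-|x_e|)^2},$$
*and put $\Sigma(x)=0$ otherwise. Assume that*
$$\mathbb P_0(\gamma_x\in\Gamma)\ge\tfrac34,\qquad \mathbb E_0\Sigma\le\tfrac1{32}. \tag{6}$$
*Then, with $\mathbb P_1$-probability at least $1/32$, the strategy does not reach $p$ by time $T$ in the field $F+\Phi_x$.*

*Proof.* On $X=\{x\in H:\rho(x)>0,\ \gamma_x\in\Gamma\}$ consider the two maps $x\mapsto x\pm a$, where $a=a(\gamma_x)$. We have
$$\pm F+\Phi_{x\pm a}=\Phi_x\pm(F+\Phi_a).$$
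The strategy therefore follows the same path $\gamma_x$ in both of these fields.

It follows that the image $x\pm a$ determines $\gamma_x$, hence $a$, and hence $x$. Each map is thus an injective piecewise translation, and it preserves volume. With $r_\pm=\rho(x\pm a)/\rho(x)$, inequality (4) gives
$$\mathbb E_0[1_Xr_-]\le1,\qquad \mathbb P_1(p\text{ is not reached})\ge\mathbb E_0[1_Xr_+]. \tag{7}$$

If $x\in X$ and $\Sigma<1$, factorization yields
$$r_+r_-=\prod_e\Big(1-\frac{a_e^2}{(1-x_e)^2}\Big)^2\Big(1-\frac{a_e^2}{(1+x_e)^2}\Big)^2\ge1-4\Sigma .$$
By (6), (7) and Markov's inequality, the conditions $x\in X$, $\Sigma\le1/8$ and $r_-\le4$ hold together with probability at least $1/4$. They imply $r_+\ge1/8$. The second inequality in (7) completes the proof. ∎

We apply the lemma as follows. The fields $\phi_e$ and the subspace $H$ are common to all $p\in\mathcal P$. The data $F_p$ and $b_p$ are fixed independently of the strategy, in such a way that $F_p+\Phi_x$ is an $A$-flow for every $x\in(b_p+H)\cap[-1,1]^E$.

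Suppose that, for each deterministic strategy, the lemma applies to at least half of the points $p$. Draw $p$ uniformly and then $x$ from $\mathbb P_1$. Every deterministic strategy has mean arrival time at least $T/64$ in this random flow. By Fubini's theorem, every randomized strategy has mean arrival time at least $T/64$ in some fixed $A$-flow.

### B. Steady flows in space

**Proposition IV.2.** *Let $n=3$. There are $A,c>0$ such that the following holds for all large $N$. Every deterministic strategy needs time at least $cN^3$ in some steady $A$-flow. Every randomized strategy needs mean time at least $cN^{2+\nu}$ in some steady $A$-flow.*

*Proof.* Write $N=2^L$. Let $1=h_0\ge h_1\ge\dots\ge h_L$ be powers of two with $h_{k-1}\le4h_k$, to be chosen later. Put $m_k=2^k/h_k$.

*Step 1: A network.* Let $\mathcal I_k$ be the partition of $[-\frac12,\frac12)^2$ into $m_k^2$ equal squares, and let $s_I$ be the center of a square $I$. These partitions are nested. For each level-$k$ cube $R\subset[0,N)^3$ and each $I\in\mathcal I_k$, place a node $(R,I)$ at
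$$c_R+2^k(s_I,0).$$
The nodes of level $0$ are the points of $\mathcal P$.

For $1\le k\le L$, join $(R',I')$ to $(R,I)$ by a directed segment of level $k$ whenever $R'$ is a child of $R$ and $I\subset I'\in\mathcal I_{k-1}$. Attach an upward vertical ray to each node of level $L$, and count these rays as further edges of level $L$.

Each pair $(p,s)\in\mathcal P\times[-\frac12,\frac12)^2$ defines a *route* from $p$ to infinity. It passes through the nodes $(R_k(p),I)$ with $s\in I$.

The network has bounded overlap:

> (O) A ball of radius $6h_k$ meets at most $C$ edges of level $k$.

For the rays this is clear. The segments associated with a pair $R'\subset R$ lie in $R$, so only boundedly many pairs matter. For a fixed pair, the segment labelled by $I$ lies within $4h_k$ of the curve
$$\tau\mapsto(1-\tau)c_{R'}+\tau c_R+2^{k-1}(1+\tau)(s_I,0),\qquad0\le\tau\le1 .$$
The height of this curve changes at the rate $\pm2^{k-2}$. Meeting a given ball therefore determines first $\tau$, and then $s_I$, up to $O(h_k/2^k)=O(1/m_k)$. This proves (O).

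*Step 2: Flows on the network.* For a level-$k$ segment $e$ from $y$ to $y'$, with unit direction $\vec e$, define
$$U_e(z)=\vec e\int_0^{|y'-y|}\beta_{h_k}(z-y-\tau\vec e)\,d\tau+(K_{h_k}-K_{h_{k-1}})(z-y).$$
This field is smooth, and
$$\operatorname{div}U_e=\beta_{h_{k-1}}(\cdot-y)-\beta_{h_k}(\cdot-y').$$
For a ray, integrate to infinity and omit the second term, so that the divergence is $\beta_{h_L}(\cdot-y)$.

Each $U_e$ is supported within $4h_k$ of its edge, with $|U_e|\le Ch_k^{-2}$ and $|\nabla U_e|\le Ch_k^{-3}$. Writing $[\cdot]_\alpha$ for the Hölder seminorm, we obtain from (O) that
$$\Big[\sum_{e\text{ of level }k}f_eU_e\Big]_\alpha\le Ch_k^{-2-\alpha}\max_{e\text{ of level }k}|f_e|. \tag{8}$$

Call $(f_e)$ a *unit flow from $p$* if its net outflow is $1$ at $p$ and $0$ at every other node. In that case $\sum_ef_eU_e$ has divergence $\beta_1(\cdot-p)$. Hence
$$K_1(\cdot-p)+\sum_ef_eU_e=K(\cdot-p)+W,\qquad \operatorname{div}W=0. \tag{9}$$
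Moreover, $[W]_\alpha$ is at most a constant plus the sum of the bounds (8).

Let $f^p_e$ be the probability that the route $(p,s)$ uses $e$, for uniform $s$. This is a unit flow from $p$. At level $k$ it equals $m_k^{-2}$ on at most $2m_k^2$ edges and vanishes on the others.

*Step 3: A short path misses most routes.* A path *touches* a level-$k$ edge if it comes within $5h_k$ of it. By (O), a path of duration $T\ge1$ touches at most $CT/h_k$ such edges.

There are $8N^3/(2^kh_k^2)$ segments of level $k$, and $N^3/(2^Lh_L^2)$ rays. For uniform $(p,s)$, the route uses a uniformly distributed member of each of these families. The probability that it is touched is therefore at most
$$CTN^{-3}\sum_k2^kh_k .$$
Choose
$$T=cN^3\Big/\sum_k2^kh_k \tag{10}$$
with $c$ so small that this probability is at most $1/16$.

Let $\Gamma_p$ be the set of paths that leave at least half of the routes from $p$ untouched. Every path belongs to $\Gamma_p$ for at least $7/8$ of the points $p$.

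For $\gamma\in\Gamma_p$, average over the untouched routes only. This gives a unit flow $f^{p,\gamma}$ from $p$ with
$$0\le f^{p,\gamma}\le2f^p,$$
and only finitely many such flows occur. The corresponding field (9) vanishes near $\gamma$. This includes the term $K_1(\cdot-p)$, because an untouched route starts at $p$ and $5h_1>1$.

*Step 4: Deterministic strategies.* Take $h_k=2^{-\lceil3k/2\rceil}$, so that $T\asymp N^3$ in (10). Let $\gamma$ be the path followed in still air, and choose $p$ with $\gamma\in\Gamma_p$. The strategy follows the same path in the field (9) built from $f^{p,\gamma}$, so it misses $p$. By (8),
$$[W]_\alpha\le C+C\sum_k4^{-k}h_k^{-\alpha}\le C+C\sum_k2^{-k/2}\le C.$$

*Step 5: Randomized strategies.* Fix $\nu'\in(\nu,1)$. Let $h_k$ be the largest power of two not exceeding
$$\min\{1,\ N^{-\nu}(N/2^k)^{\nu'}\}.$$
Then $\sum_k2^kh_k\le CN^{1-\nu}$, so (10) gives $T\ge cN^{2+\nu}$. Furthermore,
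$$q_k:=(2^kh_k^{1+\alpha})^{-2}\le C\Big(4^{-k}+(2^k/N)^{2(\nu'/\nu-1)}\Big).$$
Consequently $\sum_kq_k^{1/3}\le C$, uniformly in $N$.

For an edge of level $k$, set
$$\sigma_e=\Lambda q_k^{1/3}h_k^{2+\alpha},\qquad \phi_e=\sigma_eU_e,$$
where $\Lambda$ is a large constant. Let $H$ consist of those $x$ for which $(\sigma_ex_e)$ has zero net outflow at every node. Put
$$F_p=K_1(\cdot-p),\qquad (b_p)_e=f_e^p/\sigma_e,\qquad a_e(\gamma)=f_e^{p,\gamma}/\sigma_e .$$
Then $a(\gamma)\in b_p+H$, and for a suitable $\Lambda$,
$$\sum_e(b_p)_e^2\le2\Lambda^{-2}\sum_kq_k^{1/3}\le\frac1{640}.$$
Since $0\le a\le2b_p$, inequality (5) gives $\mathbb E_0\Sigma\le1/32$.

By Step 3, the average over $p$ of $\mathbb P_0(\gamma_x\notin\Gamma_p)$ is at most $1/8$. Thus (6) holds for at least half of the points $p$.

Finally, if $x\in(b_p+H)\cap[-1,1]^E$, then $F_p+\Phi_x$ has the form (9). By (8),
$$[W]_\alpha\le C+C\Lambda\sum_kq_k^{1/3}\le C.$$
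Lemma IV.1 and the argument following it complete the proof. ∎

### C. Time-varying flows

A time-varying flow can reroute the outflow as the robot moves. Lemma IV.1 converts this observation into a bound for flows that are fixed before the search begins.

**Proposition IV.3.** *Let $n\in\{2,3\}$. There are $A,c>0$ such that, for all large $N$, every randomized strategy needs mean time at least $cN^n$ in some $A$-flow. The background of this flow can be taken smooth, with its derivatives of each order bounded independently of $N$.*

The Appendix contains the construction. We can now assemble the main result.

*Proof of Theorem II.1.* Propositions III.2–III.4 give the upper bounds.

For the lower bounds, replace an $A$-flow $w$ by $\lambda^{1-n}w(z/\lambda,t/\lambda)$. This preserves the source strength and the speed limit. It multiplies lengths and times by $\lambda$, and both Hölder seminorms by $\lambda^{1-n-\alpha}$.

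In the steady case take $\lambda=A^{1/(n-1+\alpha)}$. For $B>0$ take $\lambda=(A/B)^{1/(n-1+\alpha)}$. If $D/\lambda$ is large, let $N$ be the largest power of two with $\sqrt n\,\lambda N\le D$. The rescaled flows are then admissible.

Proposition IV.2 gives part 2. Proposition IV.3 gives
$$T_{\rm ran}\ge c\lambda N^n\ge c'D^n/\lambda^{n-1},$$
which is the $B$-dependent term in parts 1 and 3. The trivial bound $T_{\rm ran}\ge D$ covers bounded $D/\lambda$ and supplies the remaining term of part 1. ∎

## V. Conclusions

For the flows (1)–(2), we have determined the optimal order in $D$ of the search time in two and three dimensions. In a steady planar flow, conservation of mass lets one sensor lead the robot to the source in linear time, whatever the eddies. In a steady spatial flow, only a randomized strategy can improve on the order of a sweep, and the optimal exponent is $2+1/(1+\alpha)$. Under any fixed positive rate of time variation, the sweep is order-optimal as $D$ grows.

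These are worst-case statements for a kinematic model. The momentum equation is not imposed, so the hard flows are in general solutions of the Navier–Stokes equations only with a suitable body force. The strategies rely on exact odometry, and the one in Proposition III.4 makes many turns. The optimal orders for unforced flows, for drifting odometry, and for a bounded turning rate in steady spatial flows are not settled here.

## Appendix

*Proof of Proposition IV.3.* Put $T=c_0N^n$, where $c_0$ is a small constant. Let $M$ be the least integer with $2^M\ge5T$. For large $N$ we have $R_M(p)=[0,2^M)^n$ for every $p\in\mathcal P$. Open balls are written $\mathbb B(y,r)$.

*Step 1: Links and detours.* Let $R$ be a dyadic cube of side $r$, with parent $R^+$. Give it two *hubs*, $c_R^0=c_R$ and $c_R^1=c_R+re_1$, and put $\beta_R^i=\beta_{r/32}(\cdot-c_R^i)$.

On a connected open set, every smooth compactly supported function of integral zero is the divergence of a smooth compactly supported field. We may therefore choose the following fields.

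- A field $Y_R$, supported in $\mathbb B(c_R,2r)$, with divergence $\beta_R^0-\beta_R^1$.
- A *link* $G_R$, supported in $\mathbb B(c_R,4r)$, with divergence $\beta_R^0-\beta_{R^+}^0$.
- *Detours* $G_R^j$, supported in $\mathbb B(c_R,4r)\setminus\overline{\mathbb B}(y,r/8)$, with divergence $\beta_R^i-\beta_{R^+}^{i'}$.

In the last item, $j=(i,i',y)$ ranges over the triples with $i,i'\in\{0,1\}$, $y\in c_R+\frac r{32}\mathbb Z^n$ and $|y-c_R|\le6r$, for which the supports of $\beta_R^i$ and $\beta_{R^+}^{i'}$ miss $\overline{\mathbb B}(y,r/8)$.

Up to translation and scaling there are finitely many configurations. All these fields can thus be taken of the form $r^{1-n}\Psi((z-c_R)/r)$, with $\Psi$ in a fixed finite family. The *eddies*
$$\psi_R^j=G_R^j-G_R+iY_R-i'Y_{R^+} \tag{11}$$
are divergence-free.

Let $V$ be the straight jet with divergence $\beta^0_{R_M}$ that runs to infinity in the direction $(1,\dots,1)$, defined as for the rays in Proposition IV.2. Its support is at distance greater than $T$ from the origin. The field
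$$F_p=K_{1/32}(\cdot-p)+\sum_{k<M}G_{R_k(p)}+V$$
has divergence $\delta_p$.

*Step 2: The random background.* Take a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_m\chi(t-m)=1$. Put $\chi_{k,m}(t)=\chi(32t/2^k-m)$. The *window* $(k,m)$ is the set of $t\ge0$ with $|32t/2^k-m|\le1$. Its length is at most $2^k/16$.

Let $E$ consist of the tuples $e=(R,j,m,m')$, where $R$ has level $k<M$ and meets $[0,N)^n$, and $\chi_{k,m}\chi_{k+1,m'}$ does not vanish identically on $[0,T]$. Set
$$\phi_e=\sigma_k\,\chi_{k,m}(t)\,\chi_{k+1,m'}(t)\,\psi_R^j(z),\qquad \sigma_k=2^{3k(n-1)/4}.$$
Take $H=\mathbb R^E$ and $b_p=0$, so that the coordinates of $x$ are independent.

Each point of space-time lies in the supports of boundedly many fields $\phi_e$ of level $k$. These fields, and their derivatives of any fixed order, are $O(2^{-k(n-1)/4})$. The links satisfy the same bound. Summing over $k$ shows that, for $x\in[-1,1]^E$, the field $F_p+\Phi_x$ is an $A$-flow with the stated smoothness.

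*Step 3: Cancelling the source along a path.* Fix $p$ and a path $\gamma$. Write $R=R_k(p)$ and $r=2^k$.

For $k\le M$, put $i_{k,m}=0$ if the robot is at distance at least $r/2$ from $c_R$ at the start of window $(k,m)$. Otherwise put $i_{k,m}=1$. Throughout the window, the robot is at distance at least $7r/16$ from the hub with this index.

Consider a pair of windows $(k,m)$ and $(k+1,m')$ occurring in $E$, and let $\tau$ be the start of their overlap.

- If $|\gamma(\tau)-c_R|\ge5r$, then $i_{k,m}=i_{k+1,m'}=0$. Select no eddy and put $\widetilde G_{k,m,m'}=G_R$.
- Otherwise, use a fixed rule to choose a nearest grid point $y$ to $\gamma(\tau)$. Both hubs are at distance at least $13r/32$ from $y$, and their bumps have radius at most $r/16$. Hence $j=(i_{k,m},i_{k+1,m'},y)$ is allowed. Select $e=(R,j,m,m')$ and put $\widetilde G_{k,m,m'}=G_R^j$.

During the overlap, the robot stays at distance greater than $4r$ from $c_R$ in the first case, and within $3r/32$ of $y$ in the second. In both cases $\widetilde G_{k,m,m'}$ vanishes near the robot.

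Define $a_e(\gamma)=1/\sigma_k$ for the selected indices, and $a_e(\gamma)=0$ for the others.

Let $\Gamma_p$ be the set of paths that stay at distance greater than $1$ from $p$. For such paths $i_{0,m}=0$. Also $i_{M,m}=0$, because
$$|c_{R_M}|-T\ge(2^{-1/2}-\tfrac15)2^M>2^{M-1}.$$
The terms $Y_R$ in (11) therefore telescope. For $t\le T$ we obtain
$$F_p+\Phi_{a(\gamma)}=K_{1/32}(\cdot-p)+V+\sum_{k<M}\sum_{m,m'}\chi_{k,m}\chi_{k+1,m'}\widetilde G_{k,m,m'}.$$
At each time $t$, every term on the right vanishes near $\gamma(t)$.

*Step 4: Verification of (6).* Whether $e$ is selected depends only on the path up to the corresponding time $\tau$. Either $\tau=0$, or $\phi_e$ vanishes up to time $\tau$. By causality, $a_e(\gamma_x)$ is independent of $x_e$. Inequality (5) then gives
$$\mathbb E_0\Sigma\le5\,\mathbb E_0\sum_ea_e(\gamma_x)^2 .$$

Now fix a path and let $p$ be uniform in $\mathcal P$. Since $2^k\le10T$, there are at most $CT/2^k$ pairs of windows at level $k$. For each pair, an eddy is selected with probability at most $C(2^k/N)^n$. The average of $\sum_ea_e^2$ is therefore at most
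$$\frac{CT}{N^n}\sum_k\frac{2^{k(n-1)}}{\sigma_k^2}=Cc_0\sum_k2^{-k(n-1)/2}\le C'c_0 .$$
Moreover, the path comes within distance $1$ of at most $CT$ points of $\mathcal P$, which is a fraction $Cc_0$ of them.

For small $c_0$, Markov's inequality shows that each condition in (6) fails for at most a quarter of the points $p$. Lemma IV.1 and the argument following it give a mean arrival time of at least $T/64$ in some $A$-flow. ∎
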